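# Packet Losses Turn Quantized ADMM Coordination into Exact Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the quantized consensus ADMM that Bastianello, Rikos and Johansson use as a coordination step in distributed learning. This scheme is known to tolerate packet losses, and we ask whether it needs them. We first prove that, under random losses, its messages almost surely stop changing and all agents hold the same rounded value. This holds for every initialization and almost all data if and only if the penalty is at most one or the graph has no leaves. The error bound depends on the graph only through its average degree. Secondly, we show that on perfect links the same iteration can oscillate forever, with an error proportional to the number of agents. Finally, we show that refining the quantizers of half of the agents can also make the error proportional to the number of agents, and that freezing can take exponentially long.

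## I. Introduction

Distributed learning over a peer-to-peer network alternates local training with coordination, in which the agents average their models. In practice the links have limited bandwidth and drop packets, and the agents are not synchronized. For this setting, Bastianello, Rikos and Johansson [1] proposed a *finite-time, quantized coordination* (FTQC) scheme, obtained by rounding the messages of the consensus ADMM of [2]. It uses no acknowledgements and can be initialized arbitrarily.

The existing analyses treat rounding as bounded noise. They show that the agents enter a neighborhood of the average, whose radius grows with the size of the network and with the loss rate [1], [3]. They do not give agreement, and the recent application [4] adds a minimum-consensus protocol to obtain it. Lemma 1 of [1] also asserts that the iterates become constant, but its proof shows only that the transient falls below the noise floor.

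Sharper results are available for other schemes. The closest is due to Zhu and Chen [5], who study a synchronous, node-based quantized ADMM with constrained initialization. It either reaches consensus or cycles, with an error controlled by the average degree. Quantized gossip [6] and interval consensus [7] converge in finite time, but need reliable pairwise exchanges. The protocol of [8] handles losses, even on directed graphs, by means of error-free acknowledgements.

We ask what the FTQC iteration does in the long run, and find that packet losses improve it. Our contributions are the following.

1. We characterize the graphs and penalties for which, under random losses, the iteration freezes in finite time. It then reaches exact agreement, with a sharp error bound that involves neither the number of agents nor the spectral gap. We know of no earlier such guarantee for a deterministically quantized ADMM over lossy links.
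2. We show that losses are needed. Without them the finite-time assertion of [1] fails, and the error can be larger by a factor of order $N$, the number of agents.
3. We show that a common quantizer is needed. Uncoordinated refinement, which the zooming-in variant of [1] allows, can also cost a factor of order $N$.
4. We show that the freezing time admits no bound polynomial in $N$.

## II. Problem Formulation

Agent $i$ of a graph $\mathcal G=(\mathcal V,\mathcal E)$ has neighbors $\mathcal N_i$, degree $d_i$ and datum $y_i$. We write $\bar y$ and $\bar d$ for the average datum and the average degree. The scheme acts on each coordinate separately, so we take $y_i\in\mathbb R$.

Fix a penalty $\rho>0$ and the quantizer $q(x)=\Delta\lfloor x/\Delta+1/2\rfloor$. In round $\ell$, the agents of [1, Algorithm 1] compute

$$
w_i^\ell=\frac{y_i+\sum_{j\in\mathcal N_i}z_{ij}^\ell}{1+\rho d_i},\qquad t^\ell_{i\to j}=q\big(2\rho w_i^\ell-z_{ij}^\ell\big),
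$$

$$
z_{ij}^{\ell+1}=\begin{cases}\frac12\big(z_{ij}^\ell+t^\ell_{j\to i}\big)&\text{if }(j\to i)\in D_\ell,\\ z_{ij}^\ell&\text{otherwise.}\end{cases}\tag{1}
$$

Here $D_\ell$ is the set of arcs whose message is delivered. We omit the threshold termination test of [1], which interrupts the iteration without certifying agreement. The *output* of agent $i$ is its rounded estimate $\hat w_i=q(2\rho w_i)/(2\rho)$.

**Assumption 1 (Network).** $\mathcal G$ is a connected undirected graph with $N\ge3$ agents.

**Assumption 2 (Losses).** The sets $D_\ell$ are i.i.d., and $\mathbb P(D_\ell=\{a\})>0$ for every arc $a$.

Assumption 2 holds if the agents activate independently with positive probabilities and packets are lost independently with probabilities in $(0,1)$. On perfect links, the agents can enforce it by discarding packets at random.

The averaging in (1) generally makes the $z_{ij}$ converge only asymptotically. We therefore define the *freezing time* $T$ as the first round from which all messages and outputs are constant forever. We want to know whether $T$ is finite, whether the frozen outputs agree, and how far they are from $\bar y$.

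## III. Rest States of the Scheme

In this section and in the proofs we rescale so that $\Delta=1$. Define

$$
L_i=\frac{d_i}2+\frac1{2\rho},\qquad s_i=\sum_{j\in\mathcal N_i}z_{ij},\qquad v_i=2\rho w_i=\frac{y_i+s_i}{L_i},\qquad \sigma_{ij}=z_{ij}+z_{ji},
$$

and $\bar v=2\rho\bar y$. We call $m_i=q(v_i)$ the *level* of agent $i$. We write $\operatorname{dev}(z)$ for the largest of the numbers $|v_i-\bar v|$ and $|\sigma_{ij}-\bar v|$.

### A. Agreement at rest

A state is *at rest* if $z_{ij}=t_{j\to i}$ on every arc. The next lemma, proved in Appendix A, is the analogue for (1) of the equilibrium bound in [5].

**Lemma 1 (Accuracy at rest).** A state is at rest if and only if it is integer and all $m_i$ and all $\sigma_{ij}$ equal a single integer $m$. In that case $|m-\bar v|\le(1+\rho\bar d)/2$.

### B. Reaching rest

It is not obvious that a rest state exists, and still less that the iteration can reach one. On integer states, define the *move* $j\to i$ by

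$$z_{ij}\leftarrow t_{j\to i}=m_j-z_{ji}.$$

It sets $\sigma_{ij}=m_j$ and changes only a variable of agent $i$. The relevant condition is $\min_iL_i\ge1$, which is equivalent to

$$
\rho\le1\quad\text{or}\quad\mathcal G\text{ has no agent of degree one.}\tag{2}
$$

**Lemma 2 (Reachability).** Let Assumption 1 and (2) hold. For every $R$ there is $K=K(\mathcal G,\rho,R)$ with the following property. For all data, every integer state with $\operatorname{dev}(z)\le R$ can be brought to rest by at most $K$ moves.

The proof is in Appendix B. It shows that a subtree at rest responds to its surroundings like a single agent. Recursive settling of subtrees and merging of agents have been used for best-response pricing dynamics in [9], [10].

**Remark 1 (What do losses provide?).** When both ends of an edge update together, both correct the same mismatch, and they can overshoot forever. When only $j\to i$ is delivered for several rounds, the message stays constant and $z_{ij}$ approaches it. Losses thus let (1) imitate any sequence of moves.

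## IV. Convergence Analysis

Let $p_a=\mathbb P(a\in D_\ell)$. Let $d(z)$ be the distance from $z$ to the fixed points of the unquantized iteration, in the norm $\|z\|_p^2=\sum_a z_a^2/p_a$, where $z_a$ is the variable updated by arc $a$.

We also need to measure how close the data are to a rounding tie. Given $R\ge1$, consider the numbers $(y_i/\Delta+s)/L_i$, with $i\in\mathcal V$ and $s\in\mathbb Z$, that lie within $R$ of $2\rho\bar y/\Delta$. The *margin* $\eta$ is their least distance from $\mathbb Z+\frac12$. It is positive unless some $y_i$ lies in a countable set.

**Theorem 1 (Exact agreement under losses).** Let Assumptions 1 and 2 hold.

(i) Suppose that (2) holds. There are $\mu\in(0,1)$, $b>0$ and $R\ge1$, depending only on $\mathcal G$, $\rho$ and the law of $D_\ell$, such that for every $z^0$, all data with margin $\eta>0$, and all $\ell\in\mathbb N$,

$$
\mathbb P(T>\ell_0+\ell)\le2e^{-\eta^b\ell},\qquad \ell_0=\left\lceil\frac{\log^+(d(z^0)/\Delta)}{\log(1/\mu)}\right\rceil.\tag{3}
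$$

Almost surely, from round $T$ on all agents have the same output $\hat w$, and

$$
|\hat w-\bar y|\le\frac\Delta4\Big(\frac1\rho+\bar d\Big).\tag{4}
$$

(ii) If (2) fails, there are an initial state and a nonempty open set of data for which $T=\infty$ almost surely.

The proof is in Appendix C. Bound (4) is sharp on every graph: take $z^0=0$ and each $y_i$ slightly below $\Delta L_i/2$.

**Remark 2 (Removing ties).** Suppose that $1/\rho$ is an integer, so that (2) holds on every graph. Then $L_i(\mathbb Z+\frac12)\subset\frac14\mathbb Z$. Let each agent first round its datum to $\Delta(\frac18+\frac14\mathbb Z)$. This gives $\eta\ge1/(8\max_iL_i)$, so Theorem 1(i) holds uniformly for *all* data, with $\Delta/8$ added to (4).

We now turn to the learning algorithm [1, Algorithm 2]. Let the costs $f_i:\mathbb R^n\to\mathbb R$ be $\underline\lambda$-strongly convex and $\bar\lambda$-smooth, and let $x^*$ minimize their sum. At step $k$, with probability $\pi_i>0$ and independently of the past, agent $i$ sets $y_{i,k}=x_{i,k}-\alpha\hat\nabla f_i(x_{i,k})$. Otherwise it keeps $y_{i,k-1}$. The gradient error has conditional mean norm at most $\tau$. Coordination on the $y_{i,k}$ then yields the $x_{i,k+1}$.

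**Corollary 1 (Learning with exact agreement).** Let Assumptions 1 and 2 hold, let $0<\alpha<2/\bar\lambda$, and run each coordination as in Remark 2 until it freezes. Then all agents hold the same model $x_k$ for $k\ge1$, and

$$
\limsup_{k\to\infty}\mathbb E\|x_k-x^*\|\le\frac{\gamma+\alpha\tau}{1-\zeta},\qquad \gamma=\frac{\sqrt n\,\Delta}{4}\Big(\frac1\rho+\bar d+\frac12\Big),
$$

where $\zeta=\max\{|1-\alpha\underline\lambda|,|1-\alpha\bar\lambda|\}$.

The proof is in Appendix D. Unlike the bound of [1, Proposition 1], this one is free of $N$, of the linear rate of ADMM and of the activation probabilities.

## V. Worst-Case Results

This section shows that Theorem 1 needs both the losses and the common quantizer, and that its time bound cannot be made polynomial. The proofs are in Appendices E–G.

### A. Perfect links

**Proposition 1 (Error without losses).** Let every message be delivered. For every $\rho>0$ and $J\ge2$ there is a leafless graph with $N=6J-2$ agents and maximum degree three, and a nonempty open set of pairs $(y,z^0)$, on which $T=\infty$ and

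$$
\max_i|\hat w_i^\ell-\bar y|\ge\frac{(N+2)\Delta}{24\rho}\quad\text{for all }\ell.
$$

The unrounded $w_i^\ell$ and their time averages also have spread of order $N\Delta/\rho$. Conversely, on every connected graph, every limit point of the time averages of $(w_i^\ell)_i$ has spread at most $(N-1)\Delta/(2\rho)$.

On almost all of these same instances, any loss probability in $(0,1)$ eventually brings the error below $\frac\Delta4(\frac1\rho+\frac73)$. The initial states are nonzero, as [1, Lemma 1] permits. The increments of $z$ are at most about $\Delta/3$, so the termination test of [1] would accept these states at once.

### B. Uncoordinated quantizers

**Proposition 2 (Refinement can hurt).** Consider the path $1,\dots,N$ with $N\ge4$ even. Let even agents quantize with step $\Delta$ and odd agents with step $r\Delta$, where $r>0$ and $r+4\rho<1$. Fix data with

$$\textstyle\sum_{i\le k}(y_i-\bar y)>\rho|\bar y|\quad\text{for }1\le k<N,$$

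and let $z^0=0$. For all sufficiently small $\Delta$, and every schedule that delivers each arc infinitely often,

$$
\limsup_{\ell\to\infty}\max_i|w_i^\ell-\bar y|\ge\frac\Delta{2\rho}\left(\frac{(1-r-4\rho)(N-2)}{22}-2\right).
$$

All strictly decreasing data with zero mean qualify. If every agent keeps the coarser step $\Delta$, then in the setting of Theorem 1 the same quantity is at most $(1+\rho)\Delta/(2\rho)$.

### C. Freezing time

**Proposition 3 (Exponential freezing time).** Let $\rho=4$, and let arcs be delivered independently with probability $p\in(0,1)$. There is $c>0$ such that the following holds for all large $N\equiv4\pmod 6$. Some leafless graph with $N$ agents and maximum degree three admits $y$ and $z^0$, with entries $O(\Delta)$ and margin at least $1/325$ for every $R$, such that

$$\mathbb P(T\ge e^{cN})\ge1-e^{-cN}.$$

## VI. Conclusions

We determined when the quantized consensus ADMM of [1] freezes under random losses. When it does, it reaches exact agreement, with an accuracy independent of the network size. Perfect links and uncoordinated quantizers can each destroy this accuracy.

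Two matters remain open. We have not designed a rule by which the agents detect that round $T$ has passed. Also, the constant $b$ in (3) is not explicit. Proposition 3 excludes a polynomial bound on $T$ in general, but does not settle the case $\rho\le1$.

## Appendix A: Proof of Lemma 1

A rest state is integer because messages are integer. For integer $z$, the equation $z_{ij}=t_{j\to i}$ reads $\sigma_{ij}=m_j$, and connectivity gives the first claim. At rest, $\sum_iL_iv_i=N\bar y+|\mathcal E|m$. Since $\sum_iL_i=|\mathcal E|+N/(2\rho)$,

$$\frac N{2\rho}|\bar v-m|=\Big|\sum_iL_i(v_i-m)\Big|\le\frac12\Big(|\mathcal E|+\frac N{2\rho}\Big).\qquad\square$$

## Appendix B: Proof of Lemma 2

We use two elementary facts.

**(F1)** In any state, $|t_{j\to i}-z_{ij}|\le|v_j-\sigma_{ij}|+\frac12\le2\operatorname{dev}(z)+\frac12$. Since $L_i\ge1$, moving $z_{ij}$ all or part of the way to $t_{j\to i}$ leaves a deviation of at most $3\operatorname{dev}(z)+\frac12$.

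**(F2)** Let $\phi:\mathbb Z\to\mathbb Z$ satisfy $0\le\phi(u)-\phi(u')\le\lambda(u-u')+C$ for $u\ge u'$, with $0\le\lambda<1$. Then $u_{k+1}=\phi(u_k)$ reaches a fixed point within $(|u_1-u_0|+C)/(1-\lambda)$ steps. Indeed, the sequence is monotone and integer, and $|u_k-u_0|\le|u_{k+1}-u_0|\le|u_1-u_0|+\lambda|u_k-u_0|+C$.

*Step 1: the level of a subtree.* Let $S$ be a subtree of $\mathcal G$ with vertex set $U$. Call $S$ *settled at level $m$* if $m_i=m$ on $U$ and $\sigma=m$ on the edges of $S$. Define

$$Q_S=\sum_{i\in U}s_i-\sum_{\{i,j\}\in S}\sigma_{ij}.$$

This is the sum of the variables that agents of $U$ hold on edges outside $S$. Hence moves on edges of $S$ preserve it.

Put $a_i(m)=\lceil L_i(m-\frac12)-y_i\rceil$. Then $m_i=m$ if and only if $a_i(m)\le s_i\le a_i(m+1)-1$. Summing over $U$, a subtree settled at level $m$ satisfies

$$A_S(m)\le Q_S<A_S(m+1),\qquad A_S(m)=\sum_{i\in U}a_i(m)-(|U|-1)m.$$

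Since $L_i\ge1$, we have $a_i(m+1)\ge a_i(m)+1$, and therefore $A_S(m+1)\ge A_S(m)+1$. Let $g_S(Q)$ be the unique $m$ with $A_S(m)\le Q<A_S(m+1)$. Then $g_S$ has increments in $\{0,1\}$. However $S$ is settled, its level is $g_S(Q_S)$.

Let $L_S=\sum_{i\in U}L_i-|U|+1\ge1$. The values of $A_S(m)-L_Sm$ lie in an interval of length $|U|$. Consequently

$$\big|g_S(Q)-g_S(Q')-(Q-Q')/L_S\big|\le N+1.\tag{5}$$

*Step 2: settling a subtree.* We claim that $S$ can be settled by moves on its own edges, in a number bounded in terms of $\mathcal G$, $\rho$ and the initial deviation. We use induction on $|U|$. A single vertex is always settled.

Otherwise, remove an edge $\{i,j\}$ to obtain subtrees $S_1\ni i$ and $S_2\ni j$, and repeat the cycle

$$\text{settle }S_1,\quad\text{move }i\to j,\quad\text{settle }S_2,\quad\text{move }j\to i.$$

Throughout, $Q_{S_1}=c_1+z_{ij}$ and $Q_{S_2}=c_2+z_{ji}$, with $c_1,c_2$ constant. Set $\phi_k(u)=g_{S_k}(c_k+u)-u$. One cycle performs $z_{ji}\leftarrow\phi_1(z_{ij})$ and then $z_{ij}\leftarrow\phi_2(z_{ji})$.

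Both maps are nonincreasing and 1-Lipschitz. By (5), $\phi_2\circ\phi_1$ satisfies (F2) with $\lambda=1-1/L_{S_1}$ and $C=N+1$. So some cycle leaves $z_{ij}$ unchanged. After that cycle both subtrees are settled and $m_i=\sigma_{ij}=m_j$, which means that $S$ is settled.

It remains to count the moves. By induction and (F1), the first cycle has bounded length and changes $z_{ij}$ by a bounded amount. Then (F2) bounds the number of cycles. Induction and (F1) bound the length of each of them in turn.

*Step 3: the remaining edges.* Let $S$ be a spanning tree, and call the other $\chi=|\mathcal E|-N+1$ edges *chords*. Now $Q_S$ is the sum of $\sigma$ over the chords, and $L_S=\chi+N/(2\rho)$.

Settle $S$, say at level $m$. For $j=1,\dots,N$ in this order, make the moves $j\to i$ on all chords with $i<j$. Each agent sends before it receives, so every sender still has level $m$. All chords therefore get $\sigma=m$, and settling $S$ again gives level $g_S(\chi m)$.

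By (5), the map $m\mapsto g_S(\chi m)$ satisfies (F2) with $\lambda=\chi/L_S<1$. Repeating the procedure thus leads to a fixed point $m$. There, all levels and all edge sums equal $m$, so the state is at rest. The moves are counted as in Step 2. $\square$

## Appendix C: Proof of Theorem 1

For (i) we combine recurrence with reachability of an absorbing set, a pattern familiar from [6]. Step 1 is the weighted-norm argument of [11], [2], [3].

*Step 1: recurrence.* The unquantized map is $(\mathsf Fz)_{ij}=\frac12(z_{ij}+v_j-z_{ji})$. Its fixed points are the states with $\operatorname{dev}(z)=0$. They exist because, on a connected graph, every zero-sum vector is the divergence of a flow. In particular $\operatorname{dev}(z)\le C_1d(z)$ for a constant $C_1$.

The linear part of $2\mathsf F-I$ is a permutation times a block-diagonal matrix with symmetric blocks $L_i^{-1}\mathbf 1\mathbf 1^\top-I$. These have eigenvalues in $[-1,1)$, so $\mathsf F$ is firmly nonexpansive. Let $\tilde z$ result from one unquantized lossy round. For every fixed point $z^*$,

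$$\mathbb E\|\tilde z-z^*\|_p^2=\|z-z^*\|_p^2+\|\mathsf Fz-z^*\|^2-\|z-z^*\|^2\le\|z-z^*\|_p^2-\|\mathsf Fz-z\|^2.$$

Since $\mathsf F$ is affine, $\|\mathsf Fz-z\|^2\ge\kappa\,d(z)^2$ for some $\kappa>0$ independent of $y$. Quantization changes each updated coordinate by at most $1/4$. Young's inequality and iteration give $\mu\in(0,1)$ and $C_0\ge1$, independent of $y$, with

$$\mathbb E[d(z^{\ell+h})^2\mid z^\ell]\le\mu^{2h}d(z^\ell)^2+C_0\quad\text{for all }h\ge0.\tag{6}$$

*Step 2: an absorbing set.* Apply $x\mapsto3x+\frac12$ to $2C_1\sqrt{C_0}$ a total of $2|\mathcal E|$ times, and call the result $R_1$. Let $K$ be given by Lemma 2 for deviation $R_1+1$. Apply the same map $K$ times to $R_1+1$, and call the result $R$. Let $\eta\in(0,\frac12]$ be the margin for this $R$.

Say that $z$ *shadows* an integer state $z'$ if $\operatorname{dev}(z')\le R$ and $\|z-z'\|_\infty<\eta/3$. Since $d_i/L_i<2$, the numbers $v_i$ and $v_i-z_{ij}$ then differ from their values at $z'$ by less than $\eta$. So $z$ and $z'$ have the same levels and the same messages.

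Let $\mathcal A$ be the set of states that shadow a rest state $z'$. In $\mathcal A$, each delivery halves one coordinate of $z-z'$. Hence $\mathcal A$ is absorbing, and messages and outputs are constant once it is entered. By Lemma 1, the outputs then agree and satisfy (4).

*Step 3: entering $\mathcal A$.* Let $M$ be the least integer with $2^{-M}(2R+1)<\eta/3$. A *burst* on $j\to i$ consists of $M$ rounds in which only this arc is delivered. The message depends only on variables of $j$, so it is constant during the burst. Thus $|z_{ij}-t_{j\to i}|$ shrinks by the factor $2^{-M}$.

Suppose that $d(z)^2\le4C_0$, and apply one burst to each arc. By (F1), the deviation stays at most $R_1$, and each variable ends within $\eta/3$ of an integer. The resulting state shadows an integer state of deviation at most $R_1+1$.

Lemma 2 brings that integer state to rest in at most $K$ moves, through states of deviation at most $R$. Replace each move by a burst. The message is the same, and the initial gap is at most $2R+1$, so shadowing is preserved. We end in $\mathcal A$.

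Let $H$ be the least integer with $H\ge(2|\mathcal E|+K)M$ and $\mu^{2H}\le\frac14$. Let $p_*=\min_a\mathbb P(D_\ell=\{a\})\le\frac12$. From any state with $d(z)^2\le4C_0$, the set $\mathcal A$ is entered within $H$ rounds with probability at least $\delta=p_*^H$.

*Step 4: the tail bound.* Put $X_\ell=\delta\,d(z^\ell)^2/(2C_0)$ and $W_\ell=(1+X_\ell)\mathbf 1[z^\ell\notin\mathcal A]$. For $z^\ell\notin\mathcal A$, (6) gives

$$\mathbb E[W_{\ell+H}\mid z^\ell]\le\mathbb P(z^{\ell+H}\notin\mathcal A\mid z^\ell)+X_\ell/4+\delta/2.$$

By Step 3, either the probability is at most $1-\delta$, or $X_\ell>2\delta$. In both cases the right side is at most $1-\delta/2+3X_\ell/4\le(1-\delta/2)W_\ell$.

By (6), $\mathbb EW_{\ell_0}\le1+\delta\le\frac32$. Therefore

$$\mathbb P(T>\ell_0+\ell)\le\tfrac32(1-\delta/2)^{\lfloor\ell/H\rfloor}\le2e^{-\delta\ell/(2H)}.$$

Finally, $\delta/(2H)\ge(p_*/2)^H$, and $H$ is at most a constant times $\log(1/\eta)$. This proves (3).

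*Step 5: proof of (ii).* Let $\rho>1$, and let $i$ be a leaf with neighbor $j$. Since $N\ge3$, we have $\frac12<L_i<1<L_j$. Give every other edge integer variables with sum $1$. Choose $y$ so that all $v_k$ equal $1$ when $z_{ij}=z_{ji}=\frac12$.

For $(z_{ij},z_{ji})\in[0,1]^2$ we have $|v_j-1|\le1/(2L_j)<\frac12$, so no other variable changes. Moreover,

$$t_{i\to j}=q\big(\tfrac12+(L_i^{-1}-1)(z_{ij}-\tfrac12)\big),\qquad t_{j\to i}=q\big(\tfrac12-(1-L_j^{-1})(z_{ji}-\tfrac12)\big).$$

Both messages lie in $\{0,1\}$, so the square is invariant. At its corners there are no ties, $t_{i\to j}=z_{ij}$, and $t_{j\to i}=1-z_{ji}$. These properties persist under small changes of $y$.

Almost surely both arcs are delivered infinitely often. If the messages froze, the pair would converge to a corner with $z_{ji}=z_{ij}$ and $z_{ij}=1-z_{ji}$. No such corner exists. $\square$

## Appendix D: Proof of Corollary 1

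By Remark 2, applied to each coordinate, the agents share a model $x_{k+1}$ within $\gamma$ of the average of the $y_{i,k}$. The rest is the usual argument for averages of stale iterates, as in [12].

The points $y_i^*=x^*-\alpha\nabla f_i(x^*)$ average to $x^*$. Let $E_k=\max_i\mathbb E\|y_{i,k}-y_i^*\|$, so that $\mathbb E\|x_k-x^*\|\le E_{k-1}+\gamma$. An exact gradient step is $\zeta$-Lipschitz, hence

$$\mathbb E\|y_{i,k}-y_i^*\|\le(1-\pi_i)E_{k-1}+\pi_i\big(\zeta(E_{k-1}+\gamma)+\alpha\tau\big).$$

The positive part of $E_k-(\zeta\gamma+\alpha\tau)/(1-\zeta)$ thus contracts by the factor $1-(1-\zeta)\min_i\pi_i$. Taking the upper limit and adding $\gamma$ gives the claim. $\square$

## Appendix E: Proof of Proposition 1

*The graph.* Take $J$ four-cycles, called squares, and orient each one cyclically. For $k<J$, join square $k$ to square $k+1$ by a path with two inner agents $a_k,b_k$, using distinct attachment vertices. Orient the first edge of this path from square $k$ to $a_k$, and the last edge from square $k+1$ to $b_k$. Leave $\{a_k,b_k\}$ unoriented. The orientation is only a labeling, and messages travel both ways.

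Every agent $i$ now has exactly one predecessor. Let $x_i$ be its variable on the edge to that predecessor. On an oriented edge $j\to i$ with $j$ in square $k$, set $z_{ji}=k$. Set $z_{a_kb_k}=0$ and $z_{b_ka_k}=k+1$. Choose the data so that

$$v_i=\begin{cases}k+\frac12+(x_i-\frac12)/L_i& i\text{ in square }k,\\ k+\frac12+x_i/L_i& i=a_k,\\ k+\frac32-(1-x_i)/L_i& i=b_k.\end{cases}$$

*The orbit.* Every $L_i$ exceeds $1$. If all $x_i\in\{\frac13,\frac23\}$, the messages are as follows, and no rounding is a tie.

- An agent of square $k$ sends $q(v_i-k)=\mathbf 1[x_i>\frac12]$ to its successors. To its predecessor it sends $q\big(k-(1-L_i^{-1})(x_i-\frac12)\big)=k$.
- Agent $a_k$ sends $q\big(k+\frac12-(1-L_i^{-1})x_i\big)=k$ to its predecessor, and $k+1$ to $b_k$.
- Agent $b_k$ sends $q\big(k+\frac12+(1-L_i^{-1})(1-x_i)\big)=k+1$ to its predecessor, and $0$ to $a_k$.

So only the $x_i$ change. Assign the values $\frac13,\frac23$ so that each agent differs from its predecessor, which is possible because the oriented cycles are even. Then every round exchanges the two values.

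Square $k$ always contains both levels $k$ and $k+1$. The levels therefore have spread $J$, and some output has error at least $J/(4\rho)$. The $v_i$, and their time averages, have spread at least $J-1$.

Since there are no ties, small perturbations of $(y,z^0)$ leave all messages and levels unchanged, and the perturbation of $z$ halves in each round. This gives the open set.

*The converse.* With all messages delivered, $z_{ij}-z_{ji}$ changes in each round by $\frac12(v_j-v_i+\epsilon_{ij})$, where $\epsilon_{ij}=-\epsilon_{ji}$ and $|\epsilon_{ij}|\le1$. Inequality (6) also holds without losses, so $\sum_j(z_{ij}-z_{ji})=2s_i-\sum_j\sigma_{ij}$ stays bounded.

Any joint limit point of the time averages of $(v,\epsilon)$ thus satisfies $\sum_{j\in\mathcal N_i}(v_i-v_j-\epsilon_{ij})=0$ for all $i$. Sum this over the $k$ agents with the largest $v_i$. Internal edges cancel, so some edge across the cut has $v_i-v_j\le1$. Consecutive sorted values therefore differ by at most $1$. $\square$

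## Appendix F: Proof of Proposition 2

Let $\Delta_k\in\{r,1\}$ and $q_k$ be the rescaled step and quantizer of agent $k$. Put $\omega=1/(2\rho)>2$, $g=(1-r-4\rho)/2$ and $h=N/2$.

*A barrier.* For a state $Z$, write $V_k=v_k(Z)$ and $\Sigma_k=Z_{k,k+1}+Z_{k+1,k}$, and define

$$\mathcal B=\{z:\ z_{k+1,k}\le Z_{k+1,k},\ \ z_{k,k+1}\ge Z_{k,k+1}\ \text{ for all }k<N\}.$$

Since $L_k>1$, each message is nonincreasing in the sender's variable on the same edge, and nondecreasing in its other variable. Hence $\mathcal B$ is invariant under every schedule provided that, for all $k<N$,

$$Z_{k+1,k}=q_k(V_k-Z_{k,k+1}),\qquad Z_{k,k+1}\in\Delta_{k+1}\mathbb Z,\qquad V_{k+1}\ge\Sigma_k-\Delta_{k+1}/2.\tag{7}$$

Let $\lambda_k=\bar v+g(h-k)-2$. We choose $Z_{k,k+1}$ for $k=1,\dots,N-1$ in order, and define $Z_{k+1,k}$ by (7).

For odd $k$, take the least integer giving $V_k\ge\lambda_k$. Then $V_k<\lambda_k+2\rho$, and $\Sigma_k\le V_k+r/2<\lambda_{k+1}+\frac12$.

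For even $k$, let $c=1/L_k$, so that $c/(1-c)=2\rho$. Start from the least multiple of $r$ giving $V_k\ge\lambda_k$. Each further increase by $r$ raises $V_k$ by $cr$ and lowers $\xi=V_k-Z_{k,k+1}$ by $(1-c)r$. Stop as soon as $q_k(\xi)-\xi\le-\frac12+(1-c)r$, which happens before $\xi$ has dropped by $1$. Then $V_k<\lambda_k+cr+2\rho$, and $\Sigma_k=V_k+q_k(\xi)-\xi<\lambda_{k+1}+r/2$.

In both cases

$$\lambda_k\le V_k<\lambda_k+1,\qquad|\Sigma_k-\lambda_k|\le\tfrac12.\tag{8}$$

To obtain (7), it remains to show that $V_N\ge\lambda_N$. Define

$$\Phi_k(z)=\sum_{i\le k}L_i(v_i-\bar v)-\sum_{i<k}(\sigma_{i,i+1}-\bar v).$$

With $F_k=\sum_{i\le k}(y_i-\bar y)$, direct summation gives $\Phi_k=z_{k,k+1}+F_k-\rho\bar y$ for $k<N$, and $\Phi_N=0$. By (8),

$$L_N(V_N-\bar v)\ge-g\sum_{k<N}(L_k-1)(h-k)+\sum_{k<N}\big(L_k-\tfrac52\big).$$

The first sum equals $-(h-1)/2$, and every $L_k$ exceeds $\frac52$. So $V_N>\bar v>\lambda_N$.

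*The initial state.* By (8), $Z_{k,k+1}=-F_k+\rho\bar y+O(1)$ and $Z_{k+1,k}=F_k+\rho\bar y+O(1)$, uniformly in the data. As $\Delta\to0$, the rescaled quantities $F_k\pm\rho\bar y$ tend to $+\infty$. Hence $0\in\mathcal B$ for small $\Delta$, and then $\Phi_h(z^\ell)\ge\Phi_h(Z)$ for all $\ell$.

*The error.* Let $E=\limsup_\ell\max_i|v_i^\ell-\bar v|$, which we may assume finite. A delivery on one arc of an edge moves $\sigma$ halfway to a point within $\frac12$ of the sender's $v$. Delivery on both arcs replaces $\sigma$ by the average of two such points. So $\limsup|\sigma-\bar v|\le E+\frac12$ on every edge.

With $\Lambda=\sum_{i\le h}L_i$, it follows from (8) that

$$E\Lambda+(h-1)(E+\tfrac12)\ge\Phi_h(Z)\ge g(\omega-\tfrac12)\frac{h(h-1)}2-2\Lambda+\tfrac32(h-1).$$

Now $\Lambda+h-1\le h(\omega+2)$ and $(\omega-\frac12)/(\omega+2)>\frac38$. Therefore $E+2\ge3g(h-1)/16\ge(1-r-4\rho)(N-2)/22$. $\square$

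## Appendix G: Proof of Proposition 3

We build an oscillator that only a large timing fluctuation can stop.

*The graph.* Let $N=6h+4$. A *hub* lies on a cycle with $4h$ other agents, called the *loop*. A path with $2h$ inner agents, called the *tail*, joins the hub to an *end* agent, which lies on a triangle. The $6h$ agents of the loop and the tail are *line* agents. They have $L_i=\frac98$, while the hub and the end have $L_i=\frac{13}8$.

Give each triangle edge the variables $0$ and $1$, and choose the data of the other two triangle agents so that $v_i=1$. All remaining variables start at $0$. Choose the other data as follows.

- A line agent with variables $u,u'$ has $v=1+\frac89(u+u'-\theta-\frac12)$. On the edge of $u'$ it sends $\mathbf 1[u\ge\theta+\frac18(u'-\frac12)]$, and symmetrically on the other edge. Take $\theta=\frac38$ for the middle $2h$ agents of the loop, and $\theta=\frac58$ for all others.
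- The hub has the variable $u_0$ on the tail and $u_1,u_2$ on the loop, with $v=1+\frac8{13}(u_0+u_1+u_2-\frac32)$. On port $i$ it sends $\mathbf 1[u_j+u_k-\frac58u_i\ge\frac{11}{16}]$, where $\{i,j,k\}=\{0,1,2\}$.
- The end, with tail variable $u$, has $v=\frac12+u-\frac5{13}(u-\frac58)$. It sends $\mathbf 1[u\le\frac58]$ into the tail and always has level $1$.

These formulas hold for variables in $[0,1]$. Hence the triangle variables never change, and the others stay in $[0,1]$.

Ties require $y_i\in\frac1{16}\mathbb Z$. Move each $y_i$ by at most $\frac1{200}$ so that it is at least $\frac1{200}$ from this lattice. This gives margin at least $\frac1{325}$. It shifts the thresholds above by at most $\frac1{125}$, which affects none of the comparisons below.

*Propagation.* Call a variable *relaxed* at a bit if it is within $2^{-7}$ of that bit. Seven deliveries of the bit achieve this. For a line agent let $(\nu_0,\nu_1)=(1,2)$ if $\theta=\frac58$, and $(\nu_0,\nu_1)=(2,1)$ if $\theta=\frac38$. In either direction of travel, for each bit $\beta$, and whatever the value of $u'$:

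- **(P1)** If the input variable is relaxed at $1-\beta$, the forwarded message cannot become $\beta$ before $\nu_\beta$ further deliveries.
- **(P2)** If the incoming message stays at $\beta$, the forwarded message is $\beta$ after $\nu_\beta$ deliveries, and stays so.

Thus a single switch of a message, which we call a *front*, travels through relaxed agents as a single switch.

*Timing.* The time needed for a given list of $k$ arcs to be delivered in order, in distinct rounds, is a sum of $k$ independent geometric variables of mean $1/p$. Consider the lists that a front of either bit requires, in either direction, on the loop and on the tail. Include all their initial segments, and each arc repeated seven times. These are $O(h)$ lists of length at most $6h$.

Measure durations in units of $h/p$ rounds. By Chernoff's inequality and a union bound, for some $c>0$ the following event has probability at least $1-e^{-cN}$: from every starting round up to $2e^{cN}$, every such list of length $k$ takes time within $0.1$ of $k/h$. We work on this event with $h\ge70$, so that relaxation takes time at most $0.2$.

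*One stage.* Initially the end sends $1$, and all other messages outside the triangle are $0$. We follow the resulting front. All statements below are established together, by induction on the rounds.

1. The front travels along the tail to the hub. Since $u_1,u_2$ are relaxed at $0$, ports 1 and 2 switch to $1$ together, after the second delivery to $u_0$. Port 0 keeps sending $0$.

2. Two fronts travel around the loop in opposite directions. Each needs $6h$ deliveries, so they reach the hub within $0.2$ of each other. Let $s$ be the first arrival time. By then $u_0$ is relaxed at $1$, and so are the inputs of the first $3h$ loop agents in each direction.

3. After $j$ and $k$ deliveries of $1$ to $u_1$ and $u_2$, port 0 sends $1$ exactly when $2^{-j}+2^{-k}\le\frac{11}{16}$. Indeed, this sum is always at least $\frac1{16}$ away from $\frac{11}{16}$, whereas the errors from relaxation and from perturbing the data total less than $0.03$. So port 0 emits a single front.

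4. Ports 1 and 2 may be disturbed from time $s$ on. They both send $1$ again once $u_1,u_2\ge\frac12$, which happens by $s+0.4$. By (P1), the disturbance cannot leave the $3h$-th loop agent before $h+4h$ deliveries, hence not before $s+4.9$. By (P2), it is over there after $2h+2h$ deliveries, hence by $s+0.4+4.1=s+4.5$. So it never passes that agent. All loop variables are relaxed at $1$ by $s+4.7$.

5. The front from port 0 reaches the end, whose message then switches once, to $0$. The round trip along the tail needs at least $6h$ deliveries. The new front therefore reaches the hub no earlier than $s+5.8$, when the loop is relaxed. Successive fronts in the same direction along the tail are separated by a trip around the loop, so they too meet relaxed variables.

*The next stage.* It is the same with the bits exchanged. The hub rule is symmetric under complementation, and a loop front again needs $6h$ deliveries. Only item 4 changes. The disturbance now cannot leave the $h$-th loop agent before $s+1.9$, and it is over there by $s+1.5$.

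The two stages therefore alternate, each lasting at most $15$ time units. For large $N$, some message changes after round $e^{cN}$. $\square$
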